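# Limits and Global Stability of Fair Anti-windup Coordination in Resource Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that share a limited resource through saturating actuators and should settle at the fair equilibrium, which minimizes the largest deviation. Agner, Kergus, Rantzer, Tarbouriech and Zaccarian conjectured that local PI controllers with a rank-one anti-windup signal achieve this for every M-matrix interconnection. We show that the conjecture is false, and that the obstruction is not particular to that controller. With five or more agents, any smooth, finite-dimensional, time-invariant controller that regulates one network exponentially to an overloaded fair equilibrium leaves the same equilibrium unstable on another network.

We then determine what the rank-one controller needs to know. Suppose that a weighted total of the delivered resource increases with every input, that the proportional gains dominate, and that the disturbances allow equal deviations with unsaturated inputs. For four or more agents, the controller can track slowly varying fair equilibria on every such network if and only if its integral gains match the weights. With matched gains and an explicit bound on the anti-windup gain, convergence is global, also for nonlinear networks in deep saturation. The tracking error is then of the order of the square root of the disturbance rate, and this order is sharp.

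## 1 Introduction

This paper concerns the fair distribution of a shortage among agents connected by a network of which no model is available. A typical case is a district heating grid in cold weather, where opening one valve takes flow away from other buildings. Agner et al. [1] describe such systems by

$$\dot x=-x+B\,\mathrm{sat}(u)+w, \tag{1}$$

where $x$ collects the deviations of the agents, $w$ is a disturbance and $B$ is an M-matrix. They give each agent a PI controller and feed the sum of all dead-zone signals to every integrator. Under two assumptions on $w$, they prove that the resulting equilibrium is unique and minimizes $\|x\|_\infty$. Their Conjecture 1 states that it attracts all solutions whenever each proportional gain exceeds the corresponding integral gain. This would guarantee fairness from the structure of $B$ alone. They also leave open what happens when $w$ varies and the bottleneck moves between agents.

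Global results are available for other objectives. Static feedback minimizes a quadratic cost in [4], and decentralized anti-windup globally stabilizes a minimizer of a weighted 1-norm in [2, 3]. For the coordinating controller, the strongest result we know of is [3, Theorem 4]. It gives global stability for a class of disturbances that can be rejected completely. It does not cover overload, which is the situation that calls for fairness.

We make the following contributions.

- For $n\ge5$, no smooth, finite-dimensional, time-invariant controller gives a globally asymptotically and locally exponentially stable fair equilibrium on all networks (Theorem 1). The controller may be nonlinear and centralized. In contrast to the obstruction for diffusive coupling in [5], all plants here are stable.
- If the integral gains match a conservation weight of the network, the proportional gains dominate and the anti-windup gain satisfies an explicit bound, then the controller of [1] converges globally (Theorem 2 and Corollary 1). It also follows a moving bottleneck, with a sharp square-root error (Theorem 3).
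- For $n\ge4$, matching is necessary for tracking on all networks with a given weight (Theorem 4). Moreover, for $n\ge33$ every choice of gains diverges on some M-matrix network with $w=0$ (Theorem 5). This disproves the conjecture.

Several ingredients have precedents. The first step of Theorem 1 is an instance of the internal model principle [6]. The weighted 1-norm from which our stability proof starts is that of [3], in the tradition of compartmental systems [7]. What we add to it are terms that account for the broadcast signal. Our diverging solutions resemble the three-relay oscillator of [8] and the growing cycles of [9].

Section 2 formulates the problem and Section 3 describes the equilibria. Section 4 proves the impossibility result. Sections 5 and 6 treat stability and tracking, and Section 7 treats necessity. Examples and conclusions follow in Sections 8 and 9.

*Notation:* $\mathbf 1$ is the vector of ones, $e_j$ is the $j$-th unit vector, and $[m]=\{1,\dots,m\}$. We write $\mathrm{sat}(u)=\max(\min(u,1),-1)$ and $\mathrm{dz}(u)=u-\mathrm{sat}(u)$. These functions and all inequalities act entrywise. We set $\mathrm{sgn}\,0=0$. Lipschitz constants refer to $\|\cdot\|_1$.

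## 2 System Description and Problem Formulation

### 2.1 System Description

As in [3], we allow different time constants and a nonlinear interconnection:

$$\dot x=-Ax+b(v)+w,\qquad v\in\mathcal S=[-1,1]^n, \tag{2}$$

with $A=\mathrm{diag}(a)$ and $a>0$.

**Assumption 1.** The map $b$ is Lipschitz, and $b_i$ is nonincreasing in $v_j$ for $j\ne i$. There are a vector $\eta>0$ and a number $\gamma>0$ such that

$$\eta^T\big(b(v+te_j)-b(v)\big)\ge\gamma t$$

whenever $t>0$ and $v,v+te_j\in\mathcal S$.

We call $\eta$ a *conservation weight*. In the district heating model of [3], $\eta^Tb$ is the total water flow, and $\eta_i$ depends only on data of building $i$.

We use standard facts on M-matrices [10]. A matrix $B$ with nonpositive off-diagonal entries is a nonsingular M-matrix if and only if $\eta^TB>0$ for some $\eta>0$. It and its principal submatrices then have nonnegative inverses, and $B^{-1}>0$ if all off-diagonal entries are negative.

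Let $\mathcal M$ be the set of M-matrices with $B^{-1}>0$, which is the class in [1]. Each $b(v)=Bv$ with $B\in\mathcal M$ satisfies Assumption 1 for some $\eta$. If $N\ge0$ is nilpotent, then $-N$ lies in the closure of $\mathcal M$, since $\delta I-N-\delta'\mathbf 1\mathbf 1^T\in\mathcal M$ for every $\delta>0$ and all sufficiently small $\delta'>0$.

### 2.2 Problem Formulation

**Definition 1.** A pair $(s,v)\in\mathbb R\times\mathcal S$ is *balanced* if $b(v)+w=sa$, so that $x=s\mathbf 1$ is a steady state. The disturbance $w$ is *admissible* if some balanced pair has $v$ in the interior of $\mathcal S$. In that case $(s^*,v^*)$ denotes the balanced pair with least $|s|$, and $x^*(w)=s^*\mathbf 1$ is the *fair state*.

Lemma 2 justifies this definition. For (1), admissibility is exactly Assumption 1 of [1]. It places no bound on the shortage $|s^*|$.

**Definition 2.** A closed loop *tracks the fair state* if, for every compact set $W$ of admissible disturbances and every $\delta>0$, there is $\varepsilon>0$ such that

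$$\limsup_{t\to\infty}\|x(t)-x^*(w(t))\|_1\le\delta$$

for all $\varepsilon$-Lipschitz $w:[0,\infty)\to W$ and all initial states.

**Problem 1.** Determine what must be known about the network to guarantee convergence to the fair state, and tracking of it.

### 2.3 The Rank-One Controller

The controller of [1] is

$$v=\mathrm{sat}(u),\qquad u=-Px-Rz,\qquad \dot z=x+\sigma\mathbf 1,\qquad \sigma=\beta\mathbf 1^T\mathrm{dz}(u), \tag{3}$$

where $P=\mathrm{diag}(p)$, $R=\mathrm{diag}(r)$ and $p,r,\beta>0$. Write $X=(x,z)$ and $\bar r=\mathbf 1^Tr$. The gains are *matched* to $\eta$ if $r_i/(a_i\eta_i)$ does not depend on $i$.

We will use the scalars

$$\mu=-r^T(A^{-1}x+z),\qquad \varphi=(p-A^{-1}r)^Tx+\mathbf 1^Tv.$$

For any gains they satisfy

$$\dot\mu=-r^TA^{-1}(b(v)+w)-\bar r\sigma,\qquad \sigma=\beta(\mu-\varphi). \tag{4}$$

## 3 Closed-Loop Equilibria

This section adapts results of [1, 3] to the form we need. Assumption 1 holds throughout.

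**Lemma 1.** *Let $v,v'\in\mathcal S$, $\tilde v=v-v'$ and $\tilde b=b(v)-b(v')$. There is an M-matrix $\tilde B$ with $\tilde b=\tilde B\tilde v$ and $g:=\tilde B^T\eta\ge\gamma\mathbf 1$. If $|\phi_j|\le1$ and $\phi_j\tilde v_j=|\tilde v_j|$ for all $j$, then*

$$\sum_i\eta_i\phi_i\tilde b_i\ge\sum_jg_j|\tilde v_j|. \tag{5}$$

*Proof.* Move from $v'$ to $v$ one coordinate at a time, and let column $j$ of $\tilde B$ be the difference quotient of step $j$. If $\tilde v_j=0$, use the column $\gamma e_j/\eta_j$. Inequality (5) follows from $\phi_i\tilde B_{ij}\tilde v_j\ge\tilde B_{ij}|\tilde v_j|$, which holds for all $i,j$. ∎

In particular, $b$ is injective, and $b(v)>b(v')$ implies $v>v'$. For fixed $w$, every entry of a balanced input therefore increases strictly with the level $s$.

**Lemma 2.**

1. *If $(s,v)$ is balanced and $v<\mathbf 1$, then every level slightly above $s$ has a balanced input in the interior of $\mathcal S$. The same holds below $s$ if $v>-\mathbf 1$.*
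2. *Let $w$ be admissible. No balanced input has both an entry $1$ and an entry $-1$. The pair $(s^*,v^*)$ is the unique balanced pair such that some $v_k=1$ if $s<0$, and some $v_k=-1$ if $s>0$. The fair state minimizes $\|x\|_\infty$ over all steady states of (2).*
3. *For admissible $w$, the loop (2), (3) has an equilibrium. Every equilibrium satisfies $x=x^*$, $v=v^*$, $\sigma=-s^*$ and $\|\mathrm{dz}(u)\|_1=|s^*|/\beta$.*

*Proof.* For part 1, let $s'>s$. Brouwer's theorem gives $v'\in\mathcal S$ with $v'=\mathrm{sat}(v'-f)$, where

$$f=b(v')+w-s'a=\tilde B(v'-v)-(s'-s)a.$$

Thus $f_i\ge0$ if $v_i'<1$, and $f_i\le0$ if $v_i'>-1$. On $I=\{i:v'_i\le v_i\}$ we obtain $\tilde B_{II}(v'-v)_I>0$, and hence $(v'-v)_I>0$. So $I$ is empty, $v'>v$ and $f\le0$. It follows that $\gamma\|v'-v\|_1\le(s'-s)\eta^Ta$. For $s'$ close to $s$ this gives $v'<\mathbf 1$, and therefore $f=0$. The other case is symmetric.

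For part 2, every balanced input is comparable with an interior one, which gives the first claim. A balanced pair with least $|s|$ exists by compactness, and part 1 shows that it has the stated property. Conversely, if $s<0$ and $v_k=1$, no steady state has $x>s\mathbf 1$, because its input would exceed $v$ in every entry. Together with the symmetric case, this gives uniqueness and optimality.

For part 3, the input $u=v^*-(s^*/\beta)e_k$ defines an equilibrium. In any equilibrium, $(-\sigma,v)$ is balanced and has the property in part 2. The nonzero entries of $\mathrm{dz}(u)$ then have a common sign. ∎

## 4 Impossibility of a Purely Structural Guarantee

Let $A=I$ and $b(v)=Bv$. Consider an arbitrary controller

$$\dot\xi=f(\xi,x),\qquad v=h(\xi,x)\in\mathcal S, \tag{6}$$

of any finite order.

**Theorem 1.** *Let $n\ge5$. Suppose that for some $B_0\in\mathcal M$ and constant $w_0$, the loop (2), (6) has an equilibrium $(x^0,\xi^0)$, with input $v^0$, such that:*

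1. *it is fair and overloaded, with $x^0=s^0\mathbf 1$, $s^0<0$, $v^0_n=1$ and $|v_i^0|<1$ for $i<n$;*
2. *$f$ and $h$ are $C^1$ near it, and it is locally exponentially stable;*
3. *for $w$ near $w_0$, the nearby equilibrium remains fair.*

*Then there are $B\in\mathcal M$ and an admissible constant $w$ for which $(x^0,\xi^0)$ is again a fair equilibrium, and the Jacobian there has an eigenvalue with positive real part. In particular, that closed loop has no globally asymptotically stable equilibrium.*

*Proof.* For any $B\in\mathcal M$, put $w=x^0-Bv^0$. Then $(x^0,\xi^0)$ is an equilibrium. By Lemma 2, $w$ is admissible and $x^0=x^*(w)$.

Let $m=n-1$. Since $h_n\le1$ with equality at the equilibrium, its derivative vanishes there. The linearized controller is therefore

$$\dot\xi=A_c\xi+B_cx,\qquad \nu=C_c\xi+D_cx,$$

where $\nu\in\mathbb R^m$ is the variation of the first $m$ inputs. With $\hat B$ denoting the first $m$ columns of $B$, the characteristic polynomial is

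$$\chi_B(\lambda)=\det\begin{bmatrix}(\lambda+1)I&0&-\hat B\\-B_c&\lambda I-A_c&0\\-D_c&-C_c&I\end{bmatrix}. \tag{7}$$

Assume, for a contradiction, that no $\chi_B$ with $B\in\mathcal M$ has a root in the open right half-plane $\mathbb C_+$. These polynomials are monic of fixed degree. Hence the same holds for $\chi_{-N}$ whenever $N\ge0$ is nilpotent.

*Step 1: fairness forces $m$ integrators.* Let

$$\mathcal K=\{(x,\xi,\nu):A_c\xi+B_cx=0,\ \nu=C_c\xi+D_cx\}.$$

Since $\chi_{B_0}(0)\ne0$, the map $(x,\xi,\nu)\mapsto x-\hat B_0\nu$ is an isomorphism from $\mathcal K$ to $\mathbb R^n$. Its inverse is the derivative of the equilibrium with respect to $w$. By condition 3, $x\in\mathbb R\mathbf 1$ on $\mathcal K$. The projection $(x,\xi,\nu)\mapsto(x,\nu)$ is injective on $\mathcal K$, so by dimension it maps $\mathcal K$ onto $\mathbb R\mathbf 1\times\mathbb R^m$. Taking $x=0$ gives a matrix $\Xi$ with $A_c\Xi=0$ and $C_c\Xi=I$.

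Add the second block column of (7), multiplied by $\Xi$, to the third. The third block column becomes $(-\hat B;\lambda\Xi;0)$. Expanding in its $m$ columns gives

$$\chi_B(\lambda)=\sum_{S\subseteq[m]}\lambda^{m-|S|}\,\Delta_S\big(\lambda;(-Be_j)_{j\in S}\big), \tag{8}$$

where $\Delta_S$ is polynomial in $\lambda$ and alternating multilinear in its vector arguments.

*Step 2: most coefficients vanish.* Let $\phi:S\to[n]$ be such that the edges $j\to\phi(j)$ form no cycle or loop. Then $N=t\sum_{j\in S}e_{\phi(j)}e_j^T$ is nilpotent, so $\chi_{-N}(\lambda)>0$ for all $t,\lambda>0$. Dividing by $t^{|S|}$ and letting $t\to\infty$ yields

$$\Delta_S\big(\lambda;(e_{\phi(j)})_{j\in S}\big)\ge0\qquad\text{for }\lambda>0. \tag{9}$$

Write $\delta_S(\lambda)$ for this polynomial when $\phi(j)=j+1$.

Suppose that $S$ is not an interval of integers. Then it contains $i\ne l$ with $i+1,l+1\notin S$. No edge leaves $i+1$ or $l+1$, so exchanging $\phi(i)$ and $\phi(l)$ creates no cycle. The exchange reverses the sign of $\Delta_S$. Since (9) holds before and after it, $\delta_S\equiv0$.

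*Step 3: a chain.* For $N=\sum_{j=1}^mt_je_{j+1}e_j^T$ with all $t_j>0$, we now have

$$\chi_{-N}(\lambda)=\sum_{S\text{ interval or empty}}\lambda^{m-|S|}\delta_S(\lambda)\prod_{j\in S}t_j. \tag{10}$$

We claim that $\delta_{[m]}(0)\ne0$. A null vector of the matrix in (7), with $\lambda=0$ and $B=-N$, lies in $\mathcal K$ and satisfies $x_1=0$ and $x_{j+1}=-t_j\nu_j$. By Step 1 we get $x=0$, then $\nu=0$, then $\xi=0$. Hence

$$\chi_{-N}(0)=t_1\cdots t_m\,\delta_{[m]}(0)\ne0. \tag{11}$$

Divide (10) by $t_m$ and let $t_m\to\infty$. Only the intervals $\{i,\dots,m\}$ remain. Next put $t_1=c/\tau$, $t_{m-1}=\tau$ and the remaining $t_j=1$, and let $\tau\to0$. The limit is

$$\lambda^{m-1}\delta_{\{m\}}(\lambda)+c\,\delta_{[m]}(\lambda). \tag{12}$$

Both limits are nonzero at $\lambda=0$. By Hurwitz's theorem on limits of zero-free functions, (12) has no root in $\mathbb C_+$ for any $c>0$.

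If $\delta_{\{m\}}\not\equiv0$, the first term of (12) equals $c_0\lambda^\ell(1+O(\lambda))$ with $c_0\ne0$ and $\ell\ge m-1\ge3$. Put $\lambda=c^{1/\ell}y$, divide by $c$ and let $c\to0$. The limit $c_0y^\ell+\delta_{[m]}(0)$ has $\ell\ge3$ equally spaced nonzero roots, so one lies in $\mathbb C_+$. This contradicts Hurwitz's theorem. Therefore $\delta_{\{m\}}\equiv0$.

*Step 4: the controller ignores the bottleneck.* With $K(\lambda)=D_c+C_c(\lambda I-A_c)^{-1}B_c$,

$$\chi_B(\lambda)=(\lambda+1)^n\det(\lambda I-A_c)\det\Big(I-\frac{K(\lambda)\hat B}{\lambda+1}\Big).$$

Taking $B=-e_ne_m^T$ shows that $\delta_{\{m\}}\equiv0$ means $K_{mn}\equiv0$. The numbering of agents $1,\dots,m$ was arbitrary, so the whole last column of $K$ vanishes. Thus $\chi_B$ does not depend on the last row of $B$. But (11) depends on $t_m$, a contradiction. ∎

The theorem covers linear controllers with linear anti-windup of any order and communication pattern, as long as the bottleneck command lies strictly beyond its limit. It does not exclude nonsmooth or time-varying laws, convergence that is slower than exponential, or adaptive laws that settle at a different internal state.

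**Remark 1 (five agents are needed).** For $n=4$, let $\bar x=\mathbf 1^Tx/4$ and take

$$v_4=1,\qquad v_j=\mathrm{sat}(-\xi_j-x_j+\bar x),\qquad\dot\xi_j=x_j-\bar x\quad(j\le3).$$

Every equilibrium as in condition 1 satisfies condition 3. We show that it is exponentially stable for every $B\in\mathcal M$.

Let $Y$ be the leading $3\times3$ block of $B$, and $-c^T$ the row below it. Locally, $\dot v_j=-[(I-\frac14\mathbf 1\mathbf 1^T)(Bv+w)]_j$. Apart from $-1$, the eigenvalues are thus the roots of

$$\det(\lambda I+Y)+(\lambda\mathbf 1+c)^T\mathrm{adj}(\lambda I+Y)\mathbf 1=4\lambda^3+q_2\lambda^2+q_1\lambda+q_0.$$

With $Y_1=(\mathrm{tr}\,Y)I-Y\ge0$, $Y_0=\mathrm{adj}\,Y\ge0$ and $y=c^TY_0\mathbf 1$, the coefficients are

$$q_2=\mathrm{tr}\,Y+\mathbf 1^TY_1\mathbf 1+c^T\mathbf 1,\quad q_1=\mathrm{tr}\,Y_0+\mathbf 1^TY_0\mathbf 1+c^TY_1\mathbf 1,\quad q_0=\det Y+y.$$

Since $Y_1^2-Y_0=(\mathrm{tr}\,Y)Y_1-(\mathrm{tr}\,Y_0)I\ge0$, we have $y\le(c^TY_1\mathbf 1)(\mathbf 1^TY_1\mathbf 1)$. Also $y\le(c^T\mathbf 1)(\mathbf 1^TY_0\mathbf 1)$ and $\det Y\le Y_{ii}(Y_0)_{ii}$. The Cauchy–Schwarz inequality gives $q_2q_1\ge9\det Y+4y>4q_0$, so the cubic is Hurwitz.

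## 5 Stability Properties

We return to (2), (3) and suppose that a conservation weight is known.

**Assumption 2.** The gains are matched to $\eta$, and $a_ip_i>r_i$ for all $i$.

We scale $\eta$ and $\gamma$ so that $\eta=A^{-1}r$. Define

$$\theta_i=\frac{r_i}{a_ip_i}\in(0,1),\qquad \kappa=\min_i\frac{r_i}{\bar r}\min(\theta_i,1-\theta_i).$$

Let $\Lambda$ be a constant such that $\sum_i\frac{p_i-\eta_i}{a_i}|b_i(v)-b_i(v')|\le\Lambda\|v-v'\|_1$ on $\mathcal S$.

**Assumption 3.** One of the following holds:

- (a) $2\beta\bar r(1+\Lambda)<\kappa\gamma$;
- (b) all $a_i$ are equal, all $\theta_i$ are equal, and $\beta(\mathbf 1^Tp+\bar r/\gamma)\le1$.

Condition (a) holds for all small $\beta$. Neither condition involves $w$ or the initial state.

**Theorem 2.** *Under Assumptions 1–3, there are a norm $V$ on $\mathbb R^{2n}$ and constants $c_1,c_2>0$ with the following property. For any two solutions of (2), (3), driven by any two bounded measurable disturbances, the differences (marked by tildes) satisfy*

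$$\frac{d}{dt}V(\tilde X)\le-c_1E+c_2\|\tilde w\|_1,\qquad E=\|\tilde x\|_1+\|\tilde v\|_1+|\tilde\sigma|, \tag{13}$$

*for almost every $t$.*

*Proof.* All variables in this proof are differences, and we drop the tildes. The norm $V$ will be a positive combination of absolute values of linear functions of $X$. The disturbance therefore contributes at most $c_2\|w\|_1$ to its derivative, and we omit these terms.

With $\zeta=-Rz$, the equations read

$$\dot u_i=-a_i(1-\theta_i)(u_i-\zeta_i)-p_ib_i-r_i\sigma,\qquad \dot\zeta_i=a_i\theta_i(u_i-\zeta_i)-r_i\sigma.$$

Define

$$U=\sum_i\big(\theta_i|u_i|+(1-\theta_i)|\zeta_i|\big),\qquad \omega=\sum_i\frac{r_i}{\bar r}\big(\theta_i\,\mathrm{sgn}\,u_i+(1-\theta_i)\,\mathrm{sgn}\,\zeta_i\big).$$

The function $U$ is a norm. The terms with $u_i-\zeta_i$ contribute

$$-a_i\theta_i(1-\theta_i)(\mathrm{sgn}\,u_i-\mathrm{sgn}\,\zeta_i)(u_i-\zeta_i)\le0$$

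to $\dot U$. Since $\theta_ip_i=\eta_i$ and saturation is monotone, Lemma 1 applies with $\phi=\mathrm{sgn}\,u$. It gives

$$\dot U\le-\Gamma-\bar r\omega\sigma,\qquad \Gamma=\sum_jg_j|v_j|\ge\gamma\|v\|_1. \tag{14}$$

The number $\omega$ is a convex combination of $2n$ signs with weights at least $\kappa$. Moreover, $\mu=\sum_i(\theta_iu_i+(1-\theta_i)\zeta_i)$. If $\mu\ne0$, at least one of these signs agrees with that of $\mu$. Hence

$$\omega\mu\ge-(1-2\kappa)|\mu|. \tag{15}$$

Put $\alpha=\beta\bar r$. By (4), $\dot\mu=-g^Tv-\bar r\sigma$ and $\bar r\sigma=\alpha(\mu-\varphi)$.

*Case (a).* Let $V_0=U+(1-\kappa)|\mu|$. From (14), (15) and $|g^Tv|\le\Gamma$,

$$\dot V_0\le-\kappa\Gamma-\alpha\big(\omega+(1-\kappa)\,\mathrm{sgn}\,\mu\big)(\mu-\varphi)\le-\kappa\gamma\|v\|_1-\alpha\kappa|\mu|+2\alpha|\varphi|.$$

Choose $k>2\alpha$ with $2\alpha+k\Lambda<\kappa\gamma$, and set $V=V_0+k\sum_i\frac{p_i-\eta_i}{a_i}|x_i|$. Then

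$$\dot V\le-(\kappa\gamma-2\alpha-k\Lambda)\|v\|_1-\alpha\kappa|\mu|-(k-2\alpha)\sum_i(p_i-\eta_i)|x_i|.$$

Since $\sigma=\beta(\mu-\varphi)$, this proves (13).

*Case (b).* Write $a_0$ and $\theta$ for the common values. The condition reads $\alpha/(a_0\theta)+\alpha/\gamma\le1$, so $\alpha<a_0\theta$ and $\alpha<\gamma$. Set

$$k=\frac{\alpha(1/\theta-1)}{a_0-\alpha}\le\frac{\alpha}{a_0\theta},\qquad \psi_1=k\eta^Tx,\qquad\psi_2=-\mu-\psi_1.$$

Direct substitution gives

$$\begin{aligned}
-\bar r\sigma&=a_0\psi_1+\alpha\psi_2+\alpha\mathbf 1^Tv,\\
\dot\psi_1&=-a_0\psi_1+kg^Tv,\\
\dot\psi_2&=-\alpha\psi_2+\big((1-k)g-\alpha\mathbf 1\big)^Tv.
\end{aligned}$$

All coefficients of $v$ are nonnegative, because $(1-k)\gamma\ge\alpha$, and they add up to $g$. For $V_0=U+|\psi_1|+|\psi_2|$, the term $-\Gamma$ in (14) therefore absorbs all terms in $v$:

$$\begin{aligned}
\dot V_0&\le-a_0(|\psi_1|-\omega\psi_1)-\alpha(|\psi_2|-\omega\psi_2)\\
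&\le-\alpha(|\psi_1|+|\psi_2|+\omega\mu)\le-2\kappa\alpha(|\psi_1|+|\psi_2|).
\end{aligned}$$

In addition,

$$\dot U\le-(\gamma-\alpha)\|v\|_1+a_0|\psi_1|+\alpha|\psi_2|,\qquad \tfrac{d}{dt}\|x\|_1\le-a_0\|x\|_1+L\|v\|_1,$$

where $L$ is the Lipschitz constant of $b$. Thus $V=V_0+\delta U+\delta'\|x\|_1$ satisfies (13) if first $\delta>0$ and then $\delta'>0$ is chosen small enough. ∎

**Corollary 1.** *Let Assumptions 1–3 hold.*

1. *For constant admissible $w$, every equilibrium is stable and every solution converges to an equilibrium. In particular $x(t)\to x^*(w)$. If the equilibrium is unique, as it is under the assumptions of [1], it is globally asymptotically stable.*
2. *For bounded $T$-periodic $w$, admissible or not, $x$ converges to a $T$-periodic function that does not depend on the initial state.*

*Proof.* Compare a solution with an equilibrium from Lemma 2. Inequality (13) gives stability and $\int_0^\infty E\,dt<\infty$. Since $\|\dot X\|_1=O(E)$, the solution converges, and its limit is an equilibrium.

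For part 2, compare $X(t+T)$ with $X(t)$. Then $\int_0^\infty\|x(t+T)-x(t)\|_1dt<\infty$, so the shifts $x(\cdot+jT)$ converge in $L_1[0,T]$. Because $\dot x$ is bounded, they converge uniformly. Comparing two solutions shows that their limits agree. ∎

**Remark 2.** Matching does not require the PI controllers to be retuned. Each agent can instead multiply its contribution to $\sigma$ by $a_i\eta_i/r_i$. Rescaling $u_i$ by this factor gives (3) with matched gains and different saturation limits. The proofs above do not use the values of these limits, so they apply once $\beta$ satisfies Assumption 3 for the rescaled loop.

## 6 Tracking a Moving Bottleneck

When the bottleneck moves, the windup that sustains $\sigma$ must pass from one agent to another. The equilibrium value of $z$ then jumps, so the usual estimates for slowly varying systems do not apply.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $W$ be a compact set of admissible disturbances. There are $\varepsilon_0,C_W>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $\varepsilon$-Lipschitz $w:[0,\infty)\to W$, all solutions are bounded and*

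$$\limsup_{t\to\infty}\big(\|x-x^*\|_1+\|v-v^*\|_1+|\sigma+s^*|\big)\le C_W\sqrt\varepsilon, \tag{16}$$

*where the starred quantities are evaluated at $w(t)$.*

*The order is sharp for every such loop with $n\ge2$. For a suitable $W$, some $c>0$ and all small $\varepsilon$, there is such a disturbance for which every solution has $\limsup\|x-x^*\|_1\ge c\sqrt\varepsilon$.*

*Proof.* Let $X_t$ be an equilibrium for the constant disturbance $w(t)$. Let $E_t(\tau)$ be the value of $E$ between $X(\tau)$ and $X_t$. By (13),

$$\frac{d}{d\tau}V(X(\tau)-X_t)\le-c_1E_t(\tau)+c_2\varepsilon|\tau-t|. \tag{17}$$

By Lemma 2, $V(X_t)\le D$ for a constant $D$ depending on $W$.

*Boundedness.* Let $\mathcal S_\pm$ be the set of inputs with both an entry $1$ and an entry $-1$. The distance from $v^*(w)$ to $\mathcal S_\pm$ is at least some $\delta>0$ on $W$. Otherwise a limit would give an admissible disturbance with a balanced input in $\mathcal S_\pm$, contrary to Lemma 2.

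If $E_t(\tau)<\delta$, then $v(\tau)\notin\mathcal S_\pm$, so $\|\mathrm{dz}(u)\|_1=|\sigma|/\beta$. This bounds $x$, $u$ and $z$. Hence there is $V_1$ such that $V(X(\tau)-X_t)\ge V_1$ implies $E_t(\tau)\ge\delta$.

Take $T=2(2D+1)/(c_1\delta)$ and $\varepsilon_0=c_1\delta/(2c_2T)$. On $[t,t+T]$, the right side of (17) is at most $-c_1\delta/2$ whenever $V\ge V_1$. The numbers $y_j=V(X(jT)-X_{jT})$ thus satisfy

$$y_{j+1}\le\max(V_1+2D,\ y_j-1).$$

It follows that $V(X(t))\le V_1+3D$ for all large $t$.

*Upper bound.* Apply (13) to $X(\cdot+h)$ and $X$, integrate, divide by $h$ and let $h\downarrow0$. This gives

$$V(\dot X(t))\le V(\dot X(\tau))+c_2\varepsilon(t-\tau)\qquad(\tau\le t). \tag{18}$$

For large $t$, integrate (17) over $[t-\varepsilon^{-1/2},t]$. The integral of $E_t$ is bounded independently of $\varepsilon$, so $E_t(\tau)=O(\sqrt\varepsilon)$ at some $\tau$ in this interval. At that time,

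$$\|\dot X(\tau)\|_1=O\big(E_t(\tau)+\|w(\tau)-w(t)\|_1\big)=O(\sqrt\varepsilon).$$

By (18), $V(\dot X(t))=O(\sqrt\varepsilon)$. Finally, integrate (17) over $[t,t+h]$, use the triangle inequality for $V$, divide by $h$ and let $h\downarrow0$. We obtain $c_1E_t(t)\le V(\dot X(t))$, which proves (16).

*Sharpness.* For $\rho\in[-1,1]$, put

$$v^\rho=\big(1-\max(\rho,0),\ 1-\max(-\rho,0),\ 0,\dots,0\big),\qquad w^\rho=-a-b(v^\rho).$$

By Lemma 2, the $w^\rho$ form a compact admissible set $W$, with $s^*=-1$ and $v^*=v^\rho$. Let $\rho(t)$ be a triangular wave between $-1$ and $1$ with slopes $\pm\varepsilon/L$.

Put $\delta_1=2C_W\sqrt\varepsilon$ and assume $\delta_1<1/2$. On a late rising edge, take $t_1<t_2$ with $\rho(t_1)=-2\delta_1$ and $\rho(t_2)=2\delta_1$. Then $t_2-t_1=O(\varepsilon^{-1/2})$.

By (16), at $t_1$ only agent 1 can be saturated, and $\sigma\ge1/2$. Thus $u_1\ge1+1/(2\beta)$ and $u_2\le1$. At $t_2$ the roles are exchanged. Hence $u_1/r_1-u_2/r_2$ changes by at least $1/(2\beta r_1)$.

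On the other hand, $u_i/r_i=-z_i-p_ix_i/r_i$ and $\dot z_1-\dot z_2=x_1-x_2$. The change is therefore at most

$$\big(t_2-t_1+O(1)\big)\max_{[t_1,t_2]}\|x+\mathbf 1\|_1.$$

So this maximum is at least $c\sqrt\varepsilon$ on every late rising edge. ∎

## 7 Necessity of Matched Gains

### 7.1 Large Windup

Opposite dead-zone signals cancel in $\sigma$. The next lemma shows that $\beta$ then affects the windup only through the width of a switching layer. Put $\pi=r/\bar r$ and $\Pi=I-\pi\mathbf 1^T$.

**Lemma 3.** *Let $b(v)=Bv$ with $B\in\mathcal M$, let the gains be arbitrary, and let $w=-Bv^\circ$ with $v^\circ(t)\in\mathcal S$. Define $d=-\Pi R(A^{-1}x+z)$ and $Q=\Pi RA^{-1}B$. For $\mathbf 1^Td_0=0$, the solution starting at $x=0$, $z=-R^{-1}d_0$ satisfies $d(0)=d_0$ and*

$$\dot d=-Q(v-v^\circ),\qquad v_i=\mathrm{sgn}\,d_i\ \text{ whenever }|d_i|\ge H, \tag{19}$$

*where $H$ is independent of $d_0$ and $v^\circ$. If some $v_j-v_j^\circ$ is constantly $1$ or constantly $-1$ on arbitrarily long intervals, then*

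$$\limsup_{t\to\infty}\|x\|_\infty\ge1/\|B^{-1}A\|_\infty. \tag{20}$$

*Proof.* The differential equation follows from $\Pi r=0$. The state $x$, and hence $\varphi$, is uniformly bounded. By (4), $\dot\mu+\beta\bar r\mu$ is uniformly bounded, and $\mu(0)=0$. Thus $u-d=\pi\mu-(P-RA^{-1})x$ is uniformly bounded, which gives $H$. For (20), average $B^{-1}(\dot x+Ax)=v-v^\circ$ over the intervals. ∎

### 7.2 An Exact Condition for Tracking

**Theorem 4.** *Let $n\ge4$, and fix $a,\eta,p,r>0$ with $a_ip_i>r_i$ for all $i$. The following are equivalent:*

1. *For every $B\in\mathcal M$ with $\eta^TB>0$, there is $\beta>0$ such that (2), (3) with $b(v)=Bv$ tracks the fair state.*
2. *The gains are matched to $\eta$.*

*If the gains are not matched, there are one such $B$ and one compact admissible set $W$, on which $x^*=0$, with the following property. For all $\beta,\varepsilon>0$, some $\varepsilon$-Lipschitz disturbance in $W$ admits an unbounded solution satisfying (20).*

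*Proof.* Theorem 3 shows that 2 implies 1. It remains to prove the last assertion. Put $k_i=r_i/(a_i\eta_i)$ and number the agents so that $k_1\ne k_2$. Let $J=\{1,2,3\}$ and $F=\{4,\dots,n\}$. Fix one of the two cyclic orders on $J$, with successor $j^+$ and predecessor $j^-$.

*Step 1: the network.* We first build a limiting network and then perturb it. Let $\mathrm{diag}(\eta)B$ have the columns

$$e_j-e_{j^+}\ \ (j\in J),\qquad L_4(e_4-te_3),\qquad L_je_j\ \ (j\ge5),$$

where $0<t<\min(1,k_4/k_3)$ and $L_j>0$. Then $Q=\Pi\,\mathrm{diag}(k)\,\mathrm{diag}(\eta)B$.

The block $Q_{FF}$ has nonpositive off-diagonal entries and positive column sums, so it is an M-matrix. Its columns scale with the $L_j$, while $Q_{FJ}$ does not depend on them. We can therefore choose the $L_j$ so that

$$Q_{ll}>\sum_{i\in F\setminus\{l\}}|Q_{li}|+2\sum_{i\in J}|Q_{li}|\qquad(l\in F). \tag{21}$$

Let $G=Q_{JJ}-Q_{JF}Q_{FF}^{-1}Q_{FJ}$. Column $j$ of $G$ is obtained from

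$$Qe_j=k_je_j-k_{j^+}e_{j^+}-(k_j-k_{j^+})\pi$$

by using the columns in $F$ to eliminate the entries in $F$. Since $\mathbf 1^TQ=0$, this preserves the sum of the entries, and $\mathbf 1^TG=0$. The elimination replaces $\pi$ by the probability vector

$$\hat\pi\ \propto\ (\pi_1,\ \pi_2,\ \pi_3+tk_3\pi_4/k_4).$$

With $q(i,j)=(1-\hat\pi_i)k_i+\hat\pi_ik_j>0$, we obtain $G_{jj}=q(j,j^+)$ and $G_{j^+j}=-q(j^+,j)$. Define

$$\Theta=\prod_{j\in J}\frac{|G_{j^+j}|}{G_{jj}}=\prod_{j\in J}\frac{q(j^+,j)}{q(j,j^+)}.$$

The last expression is a rational function of $t$. For the order $1\to2\to3\to1$, it tends to $k_2/k_1\ne1$ as $t\to\infty$. Hence $\Theta\ne1$ for some $t$ in the permitted interval. Reversing the cyclic order replaces $\Theta$ by $1/\Theta$, so we may arrange that $\Theta>1$.

Now add $\delta((n+1)I-\mathbf 1\mathbf 1^T)$ to $\mathrm{diag}(\eta)B$. Then $B\in\mathcal M$ and $\eta^TB>0$. For small $\delta>0$ we retain (21) and

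$$\mathbf 1^TG=0,\qquad G_{jj}>0>G_{j^+j},\qquad\prod_j|G_{j^+j}|>\prod_jG_{jj}. \tag{22}$$

*Step 2: reduction to a plane.* Apply Lemma 3 with $v^\circ_F=0$ and $d_F(0)=0$. By (21), $|d_l|\le H$ for all $l\in F$ and all times. The vector $y=d_J-Q_{JF}Q_{FF}^{-1}d_F$ therefore satisfies

$$\dot y=-G(v_J-v^\circ_J),\qquad\mathbf 1^Ty=0,\qquad v_i=\mathrm{sgn}\,y_i\ \text{ if }|y_i|\ge H',$$

with $H'$ independent of $y(0)$ and $v^\circ$.

*Step 3: a growing cycle.* Fix a small $\nu>0$, depending only on $G$, and let $W=-B[-1+\nu,1-\nu]^n$. These disturbances are admissible with $x^*=0$.

We define $v^\circ$ in phases. A phase starts with $y$ within distance $H'$, in the maximum norm, of $\pm D(e_j-e_{j^-})$, where $D$ is large. We describe the plus sign, the other being symmetric. Below, $O(1)$ means bounded independently of $D$.

Move $v^\circ_J$ linearly to $(1-\nu)(e_{j^+}-e_{j^-})$ and hold it there. The move takes a fixed time, long enough for $w$ to be $\varepsilon$-Lipschitz, and changes $y$ by $O(1)$. The values $v_j=1$ and $v_{j^-}=-1$ persist for a time proportional to $D$. During that time, once the move is complete, $v_{j^+}-v^\circ_{j^+}\le\nu$ and hence

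$$\dot y_{j^+}\ge|G_{j^+j}|-2\nu\max_{i,l}|G_{il}|>0.$$

So $y_{j^+}\ge H'$ after a time $O(1)$.

From then on, $y$ moves with the constant velocity $-G(e_j+\nu e_{j^+}-\nu e_{j^-})$. The coordinate $y_j$ decreases, $y_{j^+}$ increases, and $y_{j^-}=-y_j-y_{j^+}$ stays below $-H'$. End the phase when $y_j=H'$. At that time $y$ is within $H'$ of $-D'(e_{j^-}-e_{j^+})$, where

$$D'=\Big(\frac{|G_{j^+j}|}{G_{jj}}+O(\nu)\Big)D+O(1)$$

and the $O(\nu)$ term depends only on $G$ and $\nu$. This is the start of a phase with index $j^-$ and the opposite sign.

Three consecutive phases use each index once. By (22), for small $\nu$ and large initial $D$, they multiply $D$ by at least a fixed factor above one. The solution is unbounded, and $v_j-v_j^\circ=\pm1$ on arbitrarily long intervals. Lemma 3 gives (20). ∎

### 7.3 Divergence Without a Disturbance

Theorem 4 uses time-varying disturbances, whereas Conjecture 1 of [1] concerns constant ones. The disturbance $w=0$ satisfies both assumptions of [1]. The next theorem therefore disproves the conjecture, and shows that no restriction on $\beta$ or $P$ can repair it.

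**Theorem 5.** *Let $n\ge4$, and suppose that two agents have $r_i\le\bar r/32$, which is automatic for $n\ge33$. There is $B\in\mathcal M$ such that, for $w=0$, every $p>0$ and every $\beta>0$, the loop (2), (3) with $b(v)=Bv$ has an unbounded solution satisfying (20).*

*Proof.* Give the two agents the numbers 2 and 3. Let

$$N=\tfrac17(e_2e_1^T+e_3e_2^T)+e_4e_3^T,\qquad y=(d_1/\pi_1,\ 7d_2,\ 7d_3).$$

Substituting $RA^{-1}B=-N$ and $v^\circ=0$ in (19) gives

$$\dot y_1=-v_3+\epsilon_1,\qquad\dot y_2=v_1+\epsilon_2,\qquad\dot y_3=v_2+\epsilon_3,$$

with $|\epsilon_1|\le2/7$ and $|\epsilon_2|,|\epsilon_3|\le9/32$. Choose $B\in\mathcal M$ so close to $-AR^{-1}N$ that all $|\epsilon_i|\le0.3$. After enlarging $H$, we have $v_i=\mathrm{sgn}\,y_i$ for $|y_i|\ge H$. The value $y(0)$ is arbitrary, since $d_4(0)$ can enforce $\mathbf 1^Td(0)=0$.

Suppose that at some time

$$y_1\ge D,\qquad y_2\ge D/2,\qquad y_3\ge H,\qquad D\ge260H. \tag{23}$$

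Until $y_1=H$, this coordinate decreases at a rate between $0.7$ and $1.3$, while $y_2$ and $y_3$ increase at rate at least $0.7$. Each of them gains at least $\frac7{13}(D-H)$.

Next, $y_1$ reaches $-H$ within time $2H/0.7$. Meanwhile $y_2$ loses less than $4H$ and stays above $H$, so $y_3$ keeps increasing. At the end,

$$y_2\ge\tfrac{27}{26}D-5H\ge\tfrac{53}{52}D,\qquad y_3\ge\tfrac7{13}D\ge\tfrac12\cdot\tfrac{53}{52}D,\qquad -y_1=H.$$

The equations and error bounds are invariant under $(y_1,y_2,y_3)\mapsto(y_2,y_3,-y_1)$, applied also to $v$. In the new coordinates, (23) holds with $\frac{53}{52}D$ in place of $D$. By induction the solution is unbounded and has arbitrarily long saturated intervals. Lemma 3 gives (20). ∎

This is consistent with [3, Theorem 4], which for $w=0$ requires $B\mathbf 1>0$.

## 8 Examples

The network simulated in [1] has $A=I$ and $B=\mathrm{diag}(d_1,\dots,d_n)(1.2nI-\mathbf 1\mathbf 1^T)$ with constants $d_i>0$. It has the conservation weight $\eta_i=1/d_i$, with $\gamma=0.2n$. For the gains $r_i=1/d_i$ and $p_i=2/d_i$, Corollary 1 and Theorem 3 apply whenever

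$$\beta\,(2+5/n)\sum_i1/d_i\le1.$$

A bound on $\beta$ is needed even with matched gains. Take $n=3$, $A=I$ and

$$RB=\gamma\begin{bmatrix}2&0&0\\-1&2&0\\0&-1&2\end{bmatrix},$$

and consider an equilibrium where only agent 3 is saturated, with $u_3>1$. For $P=R$, the equation for $u$ is autonomous. As $\pi\to e_1$, its characteristic polynomial tends to

$$\lambda(\lambda+2\gamma)^2+\beta\bar r\gamma^2,$$

which has roots in $\mathbb C_+$ when $\beta\bar r>16\gamma$. The instability persists for small $\pi_2,\pi_3>0$, a common $\theta$ slightly below one, and a small perturbation of $B$ into $\mathcal M$. For small $\gamma$, the term $\beta\mathbf 1^Tp$ is negligible. The constant $1$ in Assumption 3(b) therefore cannot be replaced by any number above $16$.

## 9 Conclusion

With five or more agents, the M-matrix property alone does not allow a smooth, finite-dimensional, time-invariant controller to guarantee a globally asymptotically and locally exponentially stable fair equilibrium. For the rank-one anti-windup controller with dominant proportional gains, a conservation weight and a gain bound supply the missing information. They give global convergence in deep saturation and tracking through changes of bottleneck, for admissible disturbances. With four or more agents, matching the integral gains to the weight is also necessary for tracking on the whole class of networks.

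Two questions remain open. Theorem 4 characterizes classes of networks, and we have no exact test for a single network with unmatched gains. We also do not know the best constant in Assumption 3(b), which lies between 1 and 16.
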